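# A Tight Memory–Throughput Trade-off for Polynomial-Time Partitioning of Fine-Grained Layer Chains on Heterogeneous GPUs

Claude

*Autonomous unpublished manuscript*

## Abstract

To train a large model on heterogeneous GPUs, a partitioner must assign layers to GPUs so that they fit in memory and the busiest GPU has as little to do as possible. Systems such as HetPipe pass this problem to a general-purpose solver. In this paper, we ask what can be guaranteed in polynomial time. We consider a chain of layers with additive memory, arbitrary profiled running times and identical links, and we allow several stages per GPU.

Suppose that the partitioner may use α times the memory of each of the k GPUs, for a fixed non-integer α > 1. We show that the best approximation ratio has exponent exactly 1/⌊α⌋ on *fine* instances, in which layers are small relative to GPU memory and no single transfer exceeds the optimal period. A deterministic algorithm achieves ratio O(k^{1/⌊α⌋}), and any smaller exponent is NP-hard. The algorithm's ratio in fact depends only on the number θ of GPU types. Without fineness, it comes within O(log θ) of the optimum in both memory and period. Both factors cannot be reduced to (log k)^{1/2−ζ} for any ζ > 0, unless NP has quasi-polynomial algorithms.

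## 1 Introduction

Consider a laboratory that has bought a few GPUs every year and now needs all of them to hold one model. Some cards are fast, some have more memory, and each is good at different kinds of layers. Someone must decide which layers go where. A poor decision leaves the whole cluster waiting for one card.

HetPipe [11] showed that such clusters are worth using. It groups GPUs into *virtual workers* (VWs), runs pipelined model parallelism inside each VW, and runs data parallelism across VWs. Its partitioner profiles every layer on every GPU type and then calls CPLEX to minimize the largest execution time subject to memory limits. HetPipe's synchronization model comes with a convergence proof, but its partitioner has no polynomial-time guarantee.

Several questions follow. How close to the best partition can an efficient algorithm come? Can it recover the lost throughput by giving a GPU several stages? How much does spare memory help? Is the difficulty caused by the number of GPUs or by their variety?

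We answer these questions for chains of layers with additive memory and identical links. Spare memory turns out to pay off in whole multiples, as Table 1 shows.

**Table 1: Ratio to the optimal period on fine instances (α fixed, any ζ > 0)**

| Memory factor | Polynomial time | NP-hard |
|---|---|---|
| 1 < α < 2 | O(k) | k^{1−ζ} |
| 2 < α < 3 | O(k^{1/2}) | k^{1/2−ζ} |
| A < α < A+1, A an integer | O(k^{1/A}) | k^{1/A−ζ} |

Earlier studies of heterogeneous chain partitioning give NP-hardness of exact optimization, heuristics, or exponential-time exact methods [3, 7, 12]. Our results go further in three ways. First, the algorithm competes with every placement, contiguous or not. Second, the lower bound matches its exponent, even against the weaker benchmark of one stage per GPU. Finally, the guarantee extends to choosing the number of model replicas and their GPUs, provided that replicas may share a GPU.

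## 2 Background

### 2.1 Pipeline Partitioning

A model is a chain of layers 1, …, L. Layer l needs memory w_l, which includes any space reserved for its activations and weight versions. Boundary l lies after layer l. Exchanging activations and gradients across it takes time a_l, with a_0 = a_L = 0.

There are k GPUs of θ types. Type t has n_t GPUs, each with memory M_t, and needs time p_{tl} for the two passes of layer l. The a_l are nonnegative integers and all other data are positive integers. We write w(I) and p_t(I) for sums over an interval I.

A *placement* assigns each layer to one GPU. A *stage* is a maximal interval of layers on the same GPU. On type t, the interval I = [u,v] costs

$$c_t(I)=p_t(I)+a_{u-1}+a_v .$$

The *busy time* of a GPU is the total cost of its stages, and the *period* is the largest busy time. As in HetPipe's partitioner, we take the period as the objective and do not model the order of execution. OPT denotes the least period of a placement that fits in memory. We assume that such a placement exists.

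### 2.2 Approximation with Spare Memory

Deciding whether any placement fits is already a bin packing problem, so some memory slack is needed. An *(α,β)-approximation* returns a placement that uses memory at most αM_t on each GPU of type t and has period at most β·OPT.

An instance is *δ-fine* if w_l ≤ δM_t and a_l ≤ OPT for all l and t.

## 3 Overview of Results

**Theorem 1.** *Let A ≥ 1 be an integer and let ε ∈ (0,1] be rational. Suppose that ε = 1 or that the instance is ε²-fine. There is a deterministic*

$$\big(A(1+15\varepsilon),\;\;400A\,\varepsilon^{-2}\,\theta^{1/A}\big)\text{-approximation}$$

*that runs in time polynomial in k, A, 1/ε and the input size.*

**Theorem 2.** *Fix α ≥ 1 and δ, ζ > 0. Unless P = NP, there is no polynomial-time (α, k^{1/⌊α⌋−ζ})-approximation on δ-fine instances. This holds with equal layer sizes, equal internal boundary costs and only two values of p_{tl}. It also holds if the output is compared only with placements that have at most one stage per GPU.*

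For a non-integer α, take A = ⌊α⌋ and choose ε with A(1+15ε) ≤ α. Since θ ≤ k, the two theorems give Table 1 on ε²-fine instances.

Taking ε = 1 and A = ⌈log₂ 2θ⌉ makes both factors O(log 2θ) on every instance. A power of the logarithm is necessary.

**Theorem 3.** *Fix ζ > 0. Unless NP has deterministic quasi-polynomial algorithms, there is no polynomial-time (α,β)-approximation on general instances with α, β ≤ (log k)^{1/2−ζ}.*

The idea behind Theorem 1 is to split a fractional solution into A classes of intervals, each spanning a factor θ^{1/A} in scale. One class can be rounded at the price of about θ^{1/A} extra boundaries per GPU. Every layer is covered to extent 1/A by some class, which accounts for the factor A in memory. Theorem 2 nests A+1 scales so that, on a hard instance, none of them can finish the job.

## 4 Partitioning Within a VW

In this section, we prove Theorem 1. Put δ = ε² and q = ⌈θ^{1/A}⌉. We use the following form of the rounding theorem of Karp et al. [8] three times. Appendix A includes a proof.

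**Lemma 1.** *Suppose we are given finitely many distributions, each on an explicit finite set of nonnegative vectors of ℓ₁-norm at most Δ. In polynomial time we can pick one vector from the support of each, so that every coordinate of their sum is at most its expectation plus Δ.*

**Linear Program:** Fix a guess τ for the period and put τ′ = 5τ/δ. Merge layers across every boundary with a_l > τ and renumber them. All remaining boundaries cost at most τ.

A *piece* is a pair P = (t,I) with w(I) ≤ δM_t and p_t(I) ≤ τ. Thus c_t(I) ≤ 3τ, and a subinterval of a piece is again a piece. We look for x ≥ 0 such that

$$\sum_{P\ni l}x_P=1\quad\text{for each layer } l,$$

$$\sum_I x_{(t,I)}\,w(I)\le n_tM_t,\qquad \sum_I x_{(t,I)}\,c_t(I)\le n_t\tau'\quad\text{for each type } t .$$

**Lemma 2.** *The program is feasible when τ ≥ OPT.*

*Proof.* An optimal placement uses no merged boundary. If δ = 1, its stages are pieces. Otherwise the instance is δ-fine and nothing is merged. Split each optimal stage greedily into maximal intervals of memory at most δM_t. Two consecutive intervals of a stage together exceed δM_t, so each GPU gains at most 2/δ cuts. Each cut adds at most 2τ to the cost. The total for a GPU is at most τ + 4τ/δ ≤ τ′. ∎

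We take the least τ ∈ {1,2,4,…} for which the program is feasible, so τ ≤ 2·OPT, and fix a solution x.

The *load vector* of a piece (t,I) has a memory coordinate and a time coordinate for each type. The two coordinates of type t are w(I)/(n_tM_t) and c_t(I)/(n_tτ′), and the others are zero. Its ℓ₁-norm λ(P) satisfies

$$\lambda(P)\le2\delta,\qquad \sum_{P\text{ of type }t}x_P\lambda(P)\le2. \tag{1}$$

**Classes of Pieces:** Let ν(b) be the sum of x_Pλ(P) over the pieces whose last layer is b. Let F(b) = ν(1) + … + ν(b), with F(0) = 0. By (1), F(L) ≤ 2θ. The *span* of an interval or piece [u,v] is

$$s([u,v])=F(v-1)-F(u-1),$$

the total ν-weight of the boundaries inside it.

The *class* of P is the least i ∈ {1,…,A−1} with s(P) ≤ q^iλ(P), or A if there is no such i. In particular,

$$\lambda(P)<s(P)/q^{\,i-1}\quad\text{if } P \text{ has class } i\ge2. \tag{2}$$

**Choosing Cuts:** For class i, put d_i = δq^{i−1}. Its *windows* are the real intervals ((m−1)d_i, md_i] for 1 ≤ m ≤ ⌊F(L)/d_i⌋. Each window defines a distribution on boundaries: draw z uniformly from the window and take the b with F(b−1) < z ≤ F(b).

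We will choose one boundary per window and cut the class-i pieces at the boundaries chosen for class i. Let X_t be the sum, over pieces P of type t, of x_P times the number of windows that cut P.

**Lemma 3.** *The boundaries can be chosen so that X_t ≤ 5q/δ for all t.*

*Proof.* Under the random choice, a piece of class i < A is cut at most s(P)/d_i ≤ qλ(P)/δ times in expectation. By (1), these pieces contribute at most 2q/δ to E[X_t].

The pieces cut by one boundary share a layer, so their total x-weight is at most 1. Class A has at most 2θ/d_A ≤ 2q/δ windows, and so it also contributes at most 2q/δ. For the same reason, each window adds a vector of norm at most 1 to (X_t)_t. Lemma 1 gives X_t ≤ 4q/δ + 1 ≤ 5q/δ. ∎

The boundaries chosen for class i divide the chain into *class-i cells*. They divide each class-i piece into *fragments*. A fragment is itself a piece, and it inherits the type, class and x-weight of its parent.

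Cutting preserves the coverage of each layer and the total memory. It adds at most 2τX_t ≤ 2qτ′ to the cost of type t. Therefore the x-weighted sum of the load vectors of all fragments has

$$\text{memory coordinates}\le1,\qquad\text{time coordinates}\le1+2q\le3q. \tag{3}$$

The next lemma is the reason for the definition of the classes.

**Lemma 4.** *The class-i fragments in a class-i cell satisfy Σ x_Pλ(P) ≤ 6δ.*

*Proof.* Let the cell be Γ = [u,v]. Its span is less than 2d_i. Otherwise (F(u−1), F(v−1)] would contain a whole window, and that window's boundary would cut Γ.

The fragments containing u or v have total x-weight at most 2, so they contribute at most 4δ. The remaining fragments are uncut pieces that end before v.

If i = 1, these contribute at most ν(u) + … + ν(v−1) = s(Γ) < 2δ.

If i ≥ 2, note that each boundary lies inside pieces of total x-weight at most 1. Hence Σ x_P s(P) ≤ s(Γ) over these pieces. By (2), they contribute at most s(Γ)/q^{i−1} < 2δ. ∎

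**Choosing Fragments:** Assign each layer to a class whose fragments cover it with x-weight at least 1/A.

Consider a class-i cell. The weights min(1, Ax_P) on its class-i fragments fractionally cover its layers assigned to class i. The incidence matrix of points and intervals is totally unimodular, so this vector is a convex combination of integral covers. Such a combination, with polynomially many terms, can be found in polynomial time [15]. We obtain a random cover that uses each fragment P with probability at most Ax_P.

By Lemma 4, the total load Σλ(P) of this cover has expectation at most 6Aε². By Markov's inequality, it exceeds 12Aε with probability at most ε/2. Condition on its being at most 12Aε. This raises the probability of each fragment by a factor of at most 1/(1−ε/2) ≤ 1+ε.

Now apply Lemma 1 with Δ = 12Aε to the load vectors of these covers, over all cells of all classes. The selected fragments cover the chain. By (3), their total load vector has

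$$\text{memory coordinates}\le A(1+\varepsilon)+12A\varepsilon=A(1+13\varepsilon),$$

$$\text{time coordinates}\le6Aq+12A\le18Aq .$$

**Assigning GPUs:** Send each selected fragment (t,I) to a uniformly random GPU of type t. There it adds (w(I)/M_t, c_t(I)/τ′) to two coordinates belonging to that GPU. These vectors have norm at most 2δ, and their expected totals are the coordinates just bounded. By Lemma 1, we can fix the choices so that each GPU of type t has memory at most A(1+15ε)M_t and cost at most

$$20Aq\tau'=100Aq\tau/\delta\le400A\,\varepsilon^{-2}\theta^{1/A}\,\mathrm{OPT}.$$

**Removing Overlaps:** Discard fragments until the cover is minimal, and list the rest from left to right as [u_1,v_1], …, [u_m,v_m]. Coverage gives u_{r+1} − 1 ≤ v_r. Minimality gives v_r < u_{r+2} − 1.

For 1 ≤ r < m, let b_r be the cheaper of the boundaries u_{r+1} − 1 and v_r. Put b_0 = 0 and b_m = L. The b_r are increasing. Replace fragment r by [b_{r−1}+1, b_r]. This is a subinterval of the fragment, and neither of its end boundaries costs more than before.

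The new intervals partition the chain, and no GPU's memory or cost has grown. Joining adjacent intervals on the same GPU can only reduce its cost. This proves Theorem 1. ∎

## 5 Planning for Multiple VWs

HetPipe must also decide how many VWs to form and which GPUs to give each. Define a *configuration* to be N ≤ k disjoint groups of GPUs, each with a placement of the model that fits in memory. A bound on the clock distance makes the VWs advance at the same long-run rate. We therefore define the throughput as N divided by the largest busy time. Synchronization time is counted only to the extent that it is included in p_{tl}.

**Corollary 1.** *For each integer A ≥ 1, in time polynomial in A, k and the input size, we can choose a number of replicas and place them, possibly on shared GPUs, with memory at most 16A·M_t per GPU. The throughput is at least that of the best configuration divided by 400Aθ^{1/A}.*

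*Proof.* For each N ≤ k, join N copies of the chain by boundaries of cost zero. A configuration with N VWs is a placement of this longer chain. Apply Theorem 1 with ε = 1, and skip N if the program is still infeasible once τ exceeds the sum of all time and boundary costs counted twice. Return the result of highest throughput. ∎

The dependence on θ helps when the hardware has a simple description. Suppose that running time is work divided by speed, and that speeds and memories each vary by a factor of at most S ≥ 4. Rounding both up to powers of two leaves O(log² S) types and costs a factor of 2 in each guarantee. Theorem 1 then gives α, β = O(log log S) for any number of GPUs.

## 6 Hardness Analysis

In this section, we prove Theorem 2. We reduce from the following result.

**Theorem (Guruswami and Lee [6]).** *Fix integers Q, h ≥ 2 and η > 0. Given a Qh-uniform hypergraph (V,E), it is NP-hard to distinguish the following cases.*

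- *Yes: some coloring of V with h colors gives every edge at least Q−1 vertices of each color.*
- *No: every set of at least η|V| vertices contains an edge.*

**Parameters:** Put A = ⌊α⌋ and h = A+1, so that h > α. Write r = Qh and g = Q+h−1. As Q grows, g/r tends to 1/h. We can thus fix Q and a rational γ > 0 with

$$\alpha g\le(1-2\gamma)\,r. \tag{4}$$

Put η = (γ/2)^h. In the Yes case, an edge has at most r − (h−1)(Q−1) = g vertices of any one color. Let β be a positive integer chosen below, and let R = ⌈3βr/γ⌉.

**Layers:** We define sets T_1, …, T_h of *tests*. A *history* of length i−1 is an element of T_1 × … × T_{i−1}; there is one empty history. A test in T_i is a pair (e,π), where e ∈ E and π assigns a history of length i−1 to each vertex of e. Since h and r are constants, Λ = |V|·|T_1|⋯|T_h| is polynomial in the size of the hypergraph.

The layers are the tuples

$$(v,\;t_1,z_1,\;t_2,z_2,\;\dots,\;t_{h-1},z_{h-1},\;t_h,\;y),$$

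with v ∈ V, t_i ∈ T_i, 1 ≤ z_i ≤ R and 1 ≤ y ≤ ⌈1/δ⌉, in lexicographic order. Let L be their number. Every layer has memory 1, and every internal boundary costs L.

Fixing the coordinates through t_i gives an interval, which we call a *level-i region*. All level-i regions have the same size. For i < h, fixing z_i as well gives one of the region's R equal *slices*.

A level-i region with t_i = (e,π) is *matched* if v ∈ e and π(v) = (t_1,…,t_{i−1}). Each choice of z_1, …, z_{i−1} and t_i determines exactly r matched regions, one for each vertex of e.

**GPUs:** A GPU takes time 1 on the layers for which it is *fast*, and time 3βL+1 on all others. A level-i GPU has exactly enough memory for one level-i region.

- For each choice of z_1, …, z_{i−1} and t_i, there is a *pool* of g level-i GPUs. They are fast exactly on the corresponding r matched regions.
- Each unmatched level-i region has one private level-i GPU, which is fast only on that region.

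Since g/r ≥ 1/h, each level has total memory at least L/h, so some placement fits. No GPU holds the whole chain, so OPT ≥ L. Every GPU has memory at least 1/δ. The instance is therefore δ-fine.

Since g ≤ r, a level has no more GPUs than regions. Hence

$$k\le h\Lambda R^{h-1}\le C\Lambda\beta^{A}$$

for an integer constant C. We may assume that ζ < 1/A. Choose β = (CΛ)^{⌈1/ζ⌉}. The construction has polynomial size, and

$$k^{1/A-\zeta}\le(C\Lambda)^{1/A}\beta^{\,1-A\zeta}\le\beta. \tag{5}$$

**Lemma 5.** *In the Yes case, some placement fits in memory, has at most one stage per GPU, and has period at most 3L.*

*Proof.* If v has color i, put each level-i region of v on its own GPU, using its private GPU or a member of its pool. A pool receives one region for each vertex of color i in its edge, hence at most g regions. A GPU computes for time at most L and pays for at most two boundaries. ∎

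**Lemma 6.** *In the No case, every placement with memory factor α has period greater than 3βL.*

*Proof.* Suppose that the period is at most 3βL. Then every layer is on a GPU that is fast for it, and every GPU pays for at most 3β internal boundaries.

We show by induction that, for i = 1, …, h, there are

- indices z_1, …, z_{i−1},
- a set S_i ⊆ V with |S_i| ≥ (γ/2)^{i−1}|V|, and
- a history π(v) of length i−1 for each v ∈ S_i,

with the following property. For each v ∈ S_i, the interval X_v whose prefix consists of v, π(v) and z_1, …, z_{i−1} has no layer on a GPU of level below i. For i = 1, take S_1 = V.

Assume the claim for i. Say that v ∈ S_i *survives* if X_v contains a matched level-i region in which at least a 2γ fraction of the layers are not placed on that region's pool. Such layers are on no GPU of level at most i, because the pool contains the only level-i GPUs that are fast there.

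Let e ⊆ S_i be an edge. The test (e, π restricted to e), together with z_1, …, z_{i−1}, determines a pool and r matched regions, one inside X_v for each v ∈ e. By (4), the pool holds at most a 1−2γ fraction of their layers. So some vertex of e survives.

The non-survivors in S_i thus contain no edge, and there are fewer than η|V| of them. Since η ≤ ½(γ/2)^{i−1}, at least half of S_i survives.

If i = h, a survivor has a layer on no GPU at all, which is a contradiction.

If i < h, fix one witnessing region for each survivor. A slice that is partly on and partly off the pool has a boundary of a pool GPU inside it. There are at most 3βg ≤ γR such slices. Hence at least γR slices of the region are entirely off the pool.

By averaging, there is one index z_i that selects such a slice for at least a γ fraction of the survivors. Let S_{i+1} be those survivors, and extend each history by the test of the witnessing region. Then |S_{i+1}| ≥ γ|S_i|/2, and the selected slices are the required intervals. The induction therefore reaches i = h and the contradiction. ∎

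By (5) and Lemma 5, an (α, k^{1/A−ζ})-approximation returns period at most 3βL in the Yes case. This is so even if it competes only with one stage per GPU. By Lemma 6, it cannot return such a placement in the No case. This proves Theorem 2. ∎

Theorem 3 needs a number of levels that grows with the input, which would make the sets of tests too large. Appendix B gives a different reduction for it.

## 7 Related Work

PipeDream [10] partitions a chain over identical GPUs by dynamic programming. Tarnawski et al. [16] give dynamic programs for operator graphs and an integer program that also allows non-contiguous placements. For processors of different speeds, Benoit and Robert [3] and Pınar et al. [12] show that choosing the processor order makes chain partitioning NP-hard, and they study heuristics. Hu et al. [7] handle heterogeneous devices with a dynamic program over sets of devices. We know of no earlier determination of the trade-off between memory and period.

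Our algorithm follows the use of linear programming for unrelated machines by Lenstra, Shmoys and Tardos [9], where there is no charge for boundaries. Lemma 1 is due to Karp et al. [8], and its proof uses the method of Beck and Fiala [2]. What we add is the classification of intervals by the ratio of span to load, which bounds the number of cuts and the load of a cell at once.

Nested intervals appear in the hardness proof of Chuzhoy and Naor for machine minimization [5]. Covering the leaves of a tree under per-level budgets is the fire containment problem studied by Chalermsook and Chuzhoy [4]. Sandeep [14] uses rainbow coloring to prove hardness for vector bin covering. Our reduction lets the color of a vertex choose the scale at which it is placed.

## 8 Conclusion

We determined the best polynomial-time approximation exponent, assuming P ≠ NP, for partitioning fine layer chains over heterogeneous GPUs with identical links. For each fixed non-integer memory factor α > 1, it is 1/⌊α⌋. The hard instances need many GPU types with very different profiles. With a bounded number of types, any fixed memory slack gives a constant ratio on sufficiently fine instances. The exponent at integer α and the gap between √log k and log k on general instances remain open.

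## Appendix A: Proof of Lemma 1

Give each vector f in each support a variable y_f, initially its probability. Let μ be the expected sum. Call coordinate c *safe* if Σ_{y_f>0} f_c ≤ μ_c + Δ. We maintain two kinds of equations: the variables of each distribution sum to 1, and Σ y_f f_c = μ_c for every unsafe c. A variable that reaches 0 or 1 is frozen, so safe coordinates stay safe.

Suppose that the set J of fractional variables is nonempty and meets m distributions. Each of these has at least two fractional variables, so |J| > m. An unsafe coordinate has Σ_{f∈J}(1−y_f)f_c > Δ. The sum of this expression over all coordinates is at most Δ(|J|−m). Hence fewer than |J|−m coordinates are unsafe.

There are thus fewer than |J| equations on the variables in J. We move along a nonzero solution of the homogeneous system until another variable freezes. When no fractional variable remains, each distribution has selected one vector and every coordinate is safe. ∎

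## Appendix B: Proof of Theorem 3

We use label cover [1, 13]. An instance is a simple bipartite graph in which each edge carries a map from left labels to right labels. A labeling satisfies an edge if the map sends the label of its left end to the label of its right end. Given η ∈ (0,½], a 3SAT formula of size n reduces in time n^{O(log(1/η))} to an instance with K = (1/η)^{O(1)} labels. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an η fraction.

Put α = ⌈log₂ n⌉, g = 2α, η = 1/(2g⁴) and H = ⌈2g ln K⌉.

**Construction:** For each left vertex, build a complete 4g-ary tree of depth H. Each node carries a nonempty list of labels, and the root carries all of them. The children of a node form g consecutive groups of four.

If a node's list U has at least g labels, split it as evenly as possible into U¹, …, U^g and give the children in group c the list U∖U^c. Otherwise all children inherit U. A split removes at least |U|/(2g) labels, so every leaf has fewer than g labels.

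A *test* consists of g pairs (edge, leaf) such that

- the edges have a common right end,
- each leaf lies in the tree of its edge's left end, and
- the images of the g lists under their edge maps are pairwise disjoint.

The g leaves of a test are necessarily distinct. Every leaf is an interval with one dummy layer and one layer for each test in the instance. The leaves are laid out in tree order, so every node is an interval too. Layers have memory 1, internal boundaries cost L, and running times are 1 (fast) or 3αL+1.

There are four kinds of GPU.

- Each internal node has a GPU that is fast on its interval, with memory for one group of children.
- Each test has a GPU of memory 1 that is fast on that test's layer in each of its g leaves.
- Each layer on which no test GPU is fast has a private fast GPU of memory 1.
- One GPU has memory L and is fast nowhere. It ensures that some placement fits.

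**Satisfiable Case:** Fix a labeling that satisfies all edges, and process each tree from the root. At an unplaced node whose list is split, put the one group that omits the vertex's label on the node's GPU. Every leaf that remains unplaced has its vertex's label in its list.

A test contains at most one such leaf, because two would have the label of the common right end in both images. The remaining layers therefore fit on test GPUs and private GPUs, and OPT ≤ 3L.

**Unsatisfiable Case:** Suppose that a placement has memory factor α and period at most 3αL. It uses only fast GPUs. A node's GPU holds at most half of the node's layers, so it holds at most 2g children entirely. It has at most 3α boundaries, so it holds at most 3α < 2g children in part. Some child therefore avoids it altogether.

Descending in this way, we find for each left vertex v a leaf with no layer on any node GPU. Let U_v be its list. These leaves contain no test, since the test's GPU would have to hold g > α layers.

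Consequently, among any g edges at a right vertex, repetitions allowed, two have intersecting images of their lists. By a union bound, two independent random edges at that vertex have intersecting images with probability at least 1/g².

Label each left vertex v by a random element of U_v. Label each right vertex, independently, by the image of a random list element along a random incident edge. In expectation, this satisfies at least a 1/g⁴ > η fraction of the edges at every right vertex, which is a contradiction.

**Size:** The number of (edge, leaf) pairs is at most n^{O(log α)}(4g)^H = exp(O(α log² α)). Tests are g-tuples of these, so the instance has size exp(O(α² log² α)). This is quasi-polynomial in n, and it gives (log k)^{1/2−ζ} ≤ α for large n. The algorithm excluded by Theorem 3 would be an (α,α)-approximation on this instance, and so would decide satisfiability in quasi-polynomial time. ∎
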